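# Tight Bounds for Convex Programming with Violated Constraints

Claude

*Autonomous unpublished manuscript*

We study the problem of minimizing a linear function over the points that violate at most $v$ of $k$ convex constraints in $\mathbb R^d$. The constraints are arbitrary compact convex sets, accessible only through primitive operations. For fixed $d\ge2$ and $k\ge2(v+d)$, we prove that every bounded-error algorithm needs $\Omega(k(v+1)^{d-1})$ operations, and we give a Las Vegas algorithm that uses this many. If the constraints have a common point, the exponent drops to $d-2$, up to a logarithmic factor; here the upper bound is Monte Carlo and assumes general position. For $k\ge2(v+1)$ convex $n$-gons stored in arrays, with $n\ge(v+1)^{1+\delta}$ for a fixed $\delta>0$, deciding whether all but $v$ of them intersect takes $\Theta(k(v+1)\log n)$ expected array accesses.

## 1. INTRODUCTION

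A convex program in fixed dimension can be solved without seeing a description of its constraints. The randomized algorithms of Clarkson [5] and of Sharir and Welzl [14] handle $k$ constraints with $O(k)$ expected *primitive operations*, each involving a constant number of constraints. Chan [2] gave an equally general deterministic algorithm for the plane, with $O(k\log k)$ operations. He also showed how to test $k$ convex $n$-gons for a common point in $O(k\log n\min\{\log k,\log\log n\})$ time.

We ask how far these results can be strengthened to tolerate outliers:

> Given $k$ compact convex sets in $\mathbb R^d$, an integer $0\le v<k$, and a linear function, minimize the function over the points that lie outside at most $v$ of the sets, or report that no such point exists.

Throughout, $d$ is fixed and $r=v+1$.

For halfplanes, a moderate number of outliers costs very little. Everett, Robert, and van Kreveld [9] obtained $O(k\log k+kr)$ time, and Chan [3] obtained $O((k+r^2)\log k)$ expected time. If the halfplanes have a common point, near-linear time suffices for every $v$ [12]. These methods depend on the structure of line arrangements.

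For general constraints the known bounds are weaker. Matoušek's method for nondegenerate LP-type problems [11] uses $O(kr^{d+1})$ operations, or $O(kr^d)$ if the constraints have a common point. Repeatedly solving a random sample, analyzed as by Clarkson and Shor [6], gives a Monte Carlo algorithm with $O(kr^d)$ operations in both cases. Examining all $d$-tuples gives $O(k^d)$. The closest hardness results that we know concern very large $v$: a reduction from 3SUM [10], and an $\Omega(k^d)$ bound for detecting degeneracies with sidedness tests [8]. Neither excludes a bound of the form $k+r^{O(1)}$.

We show that no such bound is possible for general constraints. For $d\ge2$ and $k\ge2(v+d)$, the randomized complexity is
$$\Theta(kr^{d-1})$$
primitive operations. Thus in the plane, $\sqrt k$ outliers force $\Omega(k^{3/2})$ operations, although explicitly given halfplanes can be handled in $O(k\log k)$ time. The lower bound permits two-sided error and much stronger primitives than those of [2].

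The matching algorithm never errs and needs no general position assumption. It spends $O(r^{d+1})$ additional time on bookkeeping, so its running time is also optimal when $r\le\sqrt k$. It is a deterministic reduction to ordinary convex programming. Combined with Chan's algorithm, it solves nondegenerate planar instances deterministically with $O(kr\log k)$ operations. We do not address whether this logarithmic factor, inherited from [2], is necessary.

In [2], a feasible point saves a factor of $\log\log k$. With violations, it saves nearly a factor of $r$. We prove a lower bound of $\Omega(kr^{d-2})$ for this case. We also give a Monte Carlo algorithm with $O(kr^{d-2}\log(r+1))$ operations, which assumes general position and applies the primitives within hyperplanes.

Finally, the planar lower bound persists when the constraints are given explicitly:

> Given $k$ convex $n$-gons, each stored as an array of vertices, decide whether some point lies in all but at most $v$ of them.

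For $k\ge2r$ and $n\ge r^{1+\delta}$, the expected number of vertices that must be read is $\Theta(kr\log n)$. For $k\ge 2r$ and $r\ge n$, it is $\Theta(kn)$, so no sublinear algorithm exists.

Some ingredients are familiar. The lower bounds embed an OR of ANDs, whose randomized query complexity is classical (see Santha [13]). Repeated removal of a basis is a standard way to approximate the number of violations; compare [11]. Lemma 2.4 is a lexicographic form of a slicing argument that Bukh and Jeffs [1] used to count nerves of convex sets.

Section 2 treats general constraints, Section 3 treats polygons, and Section 4 lists open questions.

## 2. CONVEX PROGRAMMING WITH VIOLATIONS IN $\mathbb R^d$

Let $\mathscr C$ be the collection of $k$ constraints. We take the objective to be $x_1$ and break ties by the lexicographic order $\prec$. A point is *good* if it violates at most $v$ constraints. We seek the smallest good point $p^*$.

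For $S\subseteq\mathscr C$, let $\mathrm{lo}(S)$ and $\mathrm{hi}(S)$ be the smallest and largest points of $\bigcap S$. If the intersection is empty, set $\mathrm{lo}(S)=+\infty$ and $\mathrm{hi}(S)=-\infty$. For the empty collection, set $\mathrm{lo}(\emptyset)=-\infty$ and $\mathrm{hi}(\emptyset)=+\infty$. A *basis* of $S$ is a minimal $B\subseteq S$ with $\mathrm{lo}(B)=\mathrm{lo}(S)$. Bases for $\mathrm{hi}$ are defined symmetrically.

Our algorithms use the following operations, the second only in Section 2.3:

(P1) Given a set $S$ of at most $d$ constraints, find $\mathrm{lo}(S)$ and $\mathrm{hi}(S)$.

(P2) Do the same for at most $d-1$ constraints within a given hyperplane $x_1=t$.

For $d=2$, operation (P1) is operation (D1) of [2] with ties broken, and (P2) is a special case of its line intersection operation (D2). Our lower bounds allow a more powerful operation:

(P\*) Given any $b\ge1$ constraints, any closed convex set $Q$, and any affine coordinate system, find the lexicographically smallest point of $Q$ satisfying these constraints, or report that there is none. The cost is $b$.

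Operations (P1) and (P2), membership tests, and line intersections can each be simulated by (P\*) at constant cost.

### 2.1. *The Lower Bound*

We begin with a query game on an array of $M$ rows and $N$ columns. Cell $(i,a)$ hides a string $s_{ia}\in\{0,1\}^L$ and a bit $z_{ia}$. A *probe* names a cell and a string $j\in\{0,1\}^L$. The reply is the length of the longest common prefix of $j$ and $s_{ia}$. If $j=s_{ia}$, the probe *opens* the cell, and the reply also includes $z_{ia}$. The task is to decide whether the matrix $z$ has an all-zero column.

When $L=0$, a probe simply reads one bit. Positive $L$ will be needed in Section 3.

**LEMMA 2.1.** *Any randomized algorithm for this game with error probability at most $1/3$ makes at least $MN(L+1)/108$ expected probes on some input.*

*Proof.* Choose all strings uniformly, and place a single 1 in a uniformly random row of each column, making all choices independently. Run the algorithm on this input. Let $Y$ be the number of probes, $X$ the number of opened cells, and $F$ the number of opened cells that hold a 1.

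Erasing the 1 in a uniformly random column changes the correct answer. With the same coin tosses, the execution is unchanged unless it opens that cell. Hence $\mathbb E F\ge N/3$.

Fix a column, the coin tosses, and all of the input except the position of the 1 in that column. Until this 1 is found, the execution is the same as if the column were zero. The 1 is therefore among the first $\lfloor M/6\rfloor$ cells opened in the column with probability at most $1/6$. At most $6X/M$ columns have more than $\lfloor M/6\rfloor$ opened cells. Thus
$$N/3\le \mathbb EF\le N/6+6\,\mathbb EX/M,$$
which gives $\mathbb EX\ge MN/36$.

Conditioned on the replies so far, each string consists of a known prefix followed by independent uniform bits. A probe lengthens one such prefix by $t$ or more bits with probability at most $2^{1-t}$, so it reveals at most two new bits in expectation. All $L$ bits of an opened cell are known. Hence $L\,\mathbb EX\le2\,\mathbb EY$. Since also $X\le Y$, we obtain $(L+1)\mathbb EX\le3\,\mathbb EY$. ∎

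The columns of the game will correspond to points of a slightly distorted grid. For an integer $m\ge1$, put $\varepsilon=1/(2dm^2)$ and $g(t)=t+\varepsilon t^2$. For $a\in\{0,\dots,m-1\}^d$, define the *grid point*
$$p_a=(g(a_1),\dots,g(a_d)).$$
Let $\Delta$ be the set of indices $a$ with $\sum_j a_j=m-1$, and let $K$ be the convex hull of $\{p_a:a\in\Delta\}$. Note that $|\Delta|=\binom{m+d-2}{d-1}\ge m^{d-1}/(d-1)!$.

**LEMMA 2.2.** *Every $p_a$ with $a\in\Delta$ is a vertex of $K$, and $K$ contains no other grid point.*

*Proof.* The coordinate sum of any grid point $p_a$ lies in $[\sum_j a_j,\ \sum_j a_j+1/2)$. So every point of $K$ has coordinate sum in $[m-1,m-1/2)$, which proves the second claim.

For $a\in\Delta$, let $\varphi_a(x)=\sum_j x_j/(1+2\varepsilon a_j)$. We have
$$g(b_j)-g(a_j)=(1+2\varepsilon a_j)(b_j-a_j)+\varepsilon(b_j-a_j)^2.$$
For $b\in\Delta$ the differences $b_j-a_j$ sum to zero, so
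$$\varphi_a(p_b)-\varphi_a(p_a)=\varepsilon\sum_j\frac{(b_j-a_j)^2}{1+2\varepsilon a_j}.$$
This is positive for $b\ne a$. ∎

**THEOREM 2.3.** *Let $k\ge2(v+d)$. Any randomized algorithm that decides, with error probability at most $1/3$, whether a good point exists incurs expected cost $\Omega(kr^{d-1})$ in operations* (P\*) *on some input.*

*Proof.* Take $m=\lfloor v/d\rfloor+1$, $N=|\Delta|=\Omega(r^{d-1})$, and $M=k-v-d\ge k/2$. We encode an $M\times N$ matrix $z$, with columns indexed by $\Delta$, by $k$ constraints.

There are $v+d$ *fixed* constraints. They are the $dm$ sets
$$\{x\in[0,m]^d:x_j=g(t)\},\qquad 1\le j\le d,\quad t\in\{0,\dots,m-1\},$$
together with $v+d-dm$ distinct single points outside the cube. No point lies in more than $d$ fixed constraints, and a point of the cube that lies in $d$ of them is a grid point.

Choose pairwise disjoint open neighborhoods $U_a$ of the points $p_a$, $a\in\Delta$. As $p_a$ is a vertex of $K$, there is a closed halfspace $h_a$ that excludes $p_a$ and whose *cap* $K\setminus\operatorname{int}h_a$ lies in $U_a$. The other $M$ constraints, called *hidden*, are
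$$C_i=K\cap\bigcap_{a:\,z_{ia}=1}h_a,\qquad i=1,\dots,M.$$
Observe that $p_a\in C_i$ if and only if $z_{ia}=0$.

A good point satisfies at least $k-v=M+d$ constraints, so it lies in every hidden constraint and in $d$ fixed ones. By Lemma 2.2, the good points are exactly the points $p_a$ for which column $a$ is zero.

It remains to simulate an operation (P\*) on $b$ constraints by reading at most $b$ bits of $z$. We may assume that it involves a hidden constraint. First replace each hidden constraint in the operation by $K$, and find the optimum $p$ of this relaxation. If the relaxation is infeasible, so is the original. If $p$ lies in no $U_a$, then it satisfies every $h_a$ and is the correct answer.

Otherwise $p\in U_a$ for a unique $a$. Read $z_{ia}$ for each hidden constraint $C_i$ in the operation. If these bits are all zero, or if $p\in h_a$, then $p$ is again correct. In the remaining case, add $h_a$ to the relaxation. If it becomes infeasible, we are done. If not, its new optimum $p'$ lies on the boundary of $h_a$, since otherwise a small step toward $p$ would improve it. Thus $p'\in U_a$, so $p'$ belongs to no other cap. It satisfies all the given constraints and is the correct answer.

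Lemma 2.1 with $L=0$ now gives the bound $\Omega(MN)$. ∎

*Remark.* Say that $\mathscr C$ is in *general position* if any two feasible subcollections with the same minimum of $x_1$ have the same, unique, basis. The lower bound holds for such inputs too.

To see this, write the fixed constraints and $K$ as finite intersections of halfspaces, and give each constraint its own copy of every halfspace it may use, including the $h_a$. Perturb each copy slightly so that, within a large ball, it contains the original. There are finitely many matrices $z$. By compactness, a small enough perturbation preserves, for all of them, which subcollections intersect, and it keeps each cap inside its $U_a$. The simulation works as before, with the copies of $h_a$ added together. For a generic perturbation, each $d$ of the bounding hyperplanes meet in one point, and these points have distinct first coordinates. The unique basis of a feasible subcollection then consists of the owners of the $d$ hyperplanes through its optimum.

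### 2.2. *A Matching Algorithm*

The algorithm generates $O(r^d)$ candidate points. Testing each one against all constraints would be too expensive by a factor of $r$. Instead, we infer the outcomes from information gathered while generating the candidates. This subsection applies to every $d\ge1$.

For a finite collection $S$ of compact convex sets, define the lexicographic interval
$$I(S)=\{p\in\mathbb R^d:\mathrm{lo}(S)\preceq p\preceq\mathrm{hi}(S)\}.$$
It is empty exactly when $\bigcap S$ is empty.

**LEMMA 2.4.** *$I(S)$ is the intersection of the intervals $I(D)$ over all $D\subseteq S$ with $|D|\le d$.*

*Proof.* Clearly $I(S)\subseteq I(D)$. Conversely, suppose that $S\neq\emptyset$ and that $p$ lies in every $I(D)$. For $C\in S$, let $C'\subseteq C$ be the convex hull of the points $\mathrm{lo}(D)$ and $\mathrm{hi}(D)$ over those $D$ that contain $C$. Let $P$ be the possibly empty polytope $\bigcap_{C\in S}C'$.

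For small $\eta>0$, the function $\varphi(x)=x_1+\eta x_2+\dots+\eta^{d-1}x_d$ agrees with $\prec$ on the finite set consisting of $p$, the points $\mathrm{lo}(D)$ and $\mathrm{hi}(D)$, and the vertices of $P$. For each nonempty $D$, the hyperplane $\varphi(x)=\varphi(p)$ meets the segment from $\mathrm{lo}(D)$ to $\mathrm{hi}(D)$, and this segment lies in $C'$ for all $C\in D$. By Helly's theorem in dimension $d-1$, the hyperplane meets $P$. Hence $P$ has vertices $q\preceq p\preceq q'$. Since $P\subseteq\bigcap S$, we have $p\in I(S)$. ∎

In particular, a basis of a feasible collection has at most $d$ elements. By Helly's theorem, a basis of an infeasible one has at most $d+1$.

By a *call* we mean the computation of $\mathrm{lo}(S)$ or $\mathrm{hi}(S)$, together with a basis, for some $S\subseteq\mathscr C$. This is an LP-type problem of combinatorial dimension at most $d+1$. The algorithm of Sharir and Welzl [14] solves it in $O(|S|)$ expected steps, each involving $O(1)$ constraints. By Lemma 2.4, each step needs $O(1)$ operations (P1).

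**LEMMA 2.5.** *For any $A\subseteq\mathscr C$ with $|A|\le d$, we can compute $\ell(A),u(A)\in\mathbb R^d\cup\{\pm\infty\}$ and a set $W(A)\subseteq\mathscr C\setminus A$ of size $O(r)$ such that:*

(i) *every good point $p$ that satisfies all constraints of $A$ has $\ell(A)\preceq p\preceq u(A)$;*

(ii) *if $A\subseteq D\subseteq\mathscr C$, $|D|\le d$, and $D\cap W(A)=\emptyset$, then $\mathrm{lo}(D)\preceq\ell(A)$ and $u(A)\preceq\mathrm{hi}(D)$;*

(iii) *if $\ell(A)$ is finite, we know a set $B$ of at most $d$ constraints with $\mathrm{lo}(B)=\ell(A)$.*

*The cost is $2r$ calls if $|A|\le d-2$, and $k$ operations* (P1) *if $|A|=d-1$. If $|A|=d$, it is one operation* (P1)*, and $W(A)=\emptyset$.*

*Proof.* We describe $\ell(A)$ and its contribution to $W(A)$. A separate, symmetric computation gives $u(A)$ and the rest of $W(A)$.

*Case 1.* $|A|\le d-2$. Start with $S_1=\mathscr C$. For $i=1,\dots,r$, compute a basis $B_i$ of $S_i$, add $B_i\setminus A$ to $W(A)$, and set $S_{i+1}=S_i\setminus(B_i\setminus A)$. Let $\ell(A)=\mathrm{lo}(B_r)$.

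The $r$ sets $B_i\setminus A$ are pairwise disjoint. So a point $p$ as in (i) satisfies all of some $B_i$, and
$$p\succeq\mathrm{lo}(B_i)=\mathrm{lo}(S_i)\succeq\mathrm{lo}(S_r)=\ell(A).$$
A set $D$ as in (ii) is contained in $S_r$, so $\mathrm{lo}(D)\preceq\ell(A)$.

*Case 2.* $|A|=d-1$. Compute $\mathrm{lo}(A\cup\{C\})$ for all $k$ constraints $C$. Select $r$ constraints with the largest values, and let $\ell(A)$ be the smallest selected value. Add the selected constraints outside $A$ to $W(A)$.

A good point satisfies one of the selected constraints, which gives (i). In (ii), $D$ is either $A$ or $A$ together with one unselected constraint, so $\mathrm{lo}(D)\preceq\ell(A)$.

*Case 3.* $|A|=d$. Set $\ell(A)=\mathrm{lo}(A)$. Property (i) is clear, and in (ii) we have $D=A$.

Property (iii) holds by construction in each case. ∎

**THEOREM 2.6.** *We can find $p^*$, or determine that no good point exists, deterministically with $O(r^{d-1})$ calls, $O(kr^{d-1})$ operations* (P1)*, and $O(kr^{d-1}+r^{d+1})$ additional time.*

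*Proof.* Build a tree whose nodes are labeled by subsets of $\mathscr C$; we identify a node with its label. The root is $\emptyset$. At a node $A$, apply Lemma 2.5 and create a child $A\cup\{C\}$ for each $C\in W(A)$. There are $O(r^j)$ nodes at depth $j\le d$. Since $r\le k$, the tree is built within the stated numbers of calls and operations. We make no further access to the constraints.

Write $J(A)=\{p\in\mathbb R^d:\ell(A)\preceq p\preceq u(A)\}$. Given any set $D$ of at most $d$ constraints, descend from the root by adding an element of $D\cap W(A)$ for as long as one exists. By (ii), the descent ends at a node $A$ with
$$A\subseteq D,\qquad \mathrm{lo}(D)\preceq\ell(A),\qquad J(A)\subseteq I(D).\tag{1}$$

Call the finite values $\ell(A)$ the *candidates*. We claim that $p^*$, if it exists, is one of them. Let $S$ be the collection of constraints that $p^*$ satisfies. All points of $\bigcap S$ are good, so $p^*=\mathrm{lo}(S)$. Apply (1) to a basis $D$ of $S$. The resulting node has $p^*\preceq\ell(A)$, and (i) gives $\ell(A)\preceq p^*$. This proves the claim.

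It remains to decide which candidates are good. Let $p$ be a candidate, with $p=\mathrm{lo}(B)$ as in (iii). Say that a constraint $C$ is *flagged* if $p\notin J(A)$ for some node $A\subseteq B\cup\{C\}$.

Every constraint violated by $p$ is flagged. Indeed, if $p\notin C$, then $\mathrm{lo}(B\cup\{C\})\succ p$. By Lemma 2.4, $p\notin I(D)$ for some $D\subseteq B\cup\{C\}$ with $|D|\le d$, and (1) supplies the required node.

Conversely, suppose that $p$ is good and $p\in C$. Then $p$ satisfies all of $B\cup\{C\}$, so by (i) the constraint $C$ is not flagged. Therefore $p$ is good if and only if at most $v$ constraints are flagged.

To count quickly, store the children of each internal node in an array indexed by $\mathscr C$. These arrays have total size $O(kr^{d-1})$, and they let us list the nodes contained in any set of at most $d+1$ constraints in constant time. If some node $A\subseteq B$ has $p\notin J(A)$, then all $k$ constraints are flagged and we reject $p$. Otherwise, a node that flags $C$ contains $C$, and $C\notin B$. Considering the step at which $C$ was added on the path to that node, we see that $C\in W(A')$ for some node $A'\subseteq B$. So only $O(r)$ constraints need examination, each in constant time.

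We process all $O(r^d)$ candidates in this way and return the smallest good one. ∎

Implementing the calls by [14] and applying Theorem 2.3, we obtain our main result.

**COROLLARY 2.7.** *Convex programming with $v$ violations has a Las Vegas algorithm that uses $O(kr^{d-1})$ expected operations* (P1) *and $O(kr^{d-1}+r^{d+1})$ expected additional time. For $k\ge2(v+d)$, the number of operations is optimal up to a constant factor, even among bounded-error algorithms using* (P\*).

Taking $v=\lfloor k/2\rfloor-d$ in Theorem 2.3 also shows, for $d\geq 2$, that finding a point in the largest number of constraints requires $\Omega(k^d)$ operations. Examining all $d$-tuples and applying Lemma 2.4 is therefore optimal for that problem in this model.

In the plane, Chan [2, Theorem 2.3 and Section 2.3] solves a nondegenerate convex program, or detects infeasibility, deterministically with $O(k\log k)$ operations. The argument of his Observation 2.5 extracts a basis within the same bound. Split the constraints into four nearly equal parts, drop a part whose removal leaves the optimum unchanged, and repeat. Such a part exists because a basis has at most three elements.

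**COROLLARY 2.8.** *With the primitives and nondegeneracy assumptions of* [2]*, planar convex programming with $v$ violations can be solved deterministically with $O(kr\log k)$ primitive operations.*

### 2.3. *When a Feasible Point Exists*

Now suppose that $d\ge2$ and $\bigcap\mathscr C\ne\emptyset$. Good points then exist, and the task is to find the smallest.

**THEOREM 2.9.** *Let $k\ge2(v+d)$. Any algorithm that finds $p^*$ with probability at least $2/3$ incurs expected cost $\Omega(kr^{d-2})$ in operations* (P\*) *on some input. This holds even if the constraints are in general position and a common point is given.*

*Proof.* Place the fixed constraints and the polytope $K$ of Theorem 2.3, for dimension $d-1$, in the hyperplane $x_1=0$. Replace each of these sets by its convex hull with $o=(1,0,\dots,0)$. The points $p_a$ are still vertices of $K$. Choose neighborhoods $U_a$ in $\mathbb R^d$ that avoid $o$, and define the halfspaces $h_a$ and the hidden constraints as before.

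Every constraint contains $o$. The first coordinate of $p^*$ is zero if $z$ has a zero column, and positive otherwise. Operations are simulated as in Theorem 2.3, so Lemma 2.1 applies with $M\ge k/2$ and $N=\Omega(r^{d-2})$. After a small enough perturbation as in the Remark, the first coordinate is at most zero in the first case and still positive in the second. ∎

**THEOREM 2.10.** *If the constraints have a common point and are in general position, then $p^*$ can be found with probability at least $2/3$ using $O(kr^{d-2}\log(r+1))$ expected operations* (P1) *and* (P2).

*Proof.* Compute $o=\mathrm{lo}(\mathscr C)$. Write $\xi(S)$ for the first coordinate of $\mathrm{lo}(S)$, $\xi^*$ for that of $p^*$, and $\pi_t$ for the hyperplane $x_1=t$. Moving a point toward $o$ creates no new violation. Hence, for $t\le o_1$,
$$\xi^*\le t\iff\pi_t\text{ contains a good point},\qquad \xi(S)\le t\iff\pi_t\cap\textstyle\bigcap S\ne\emptyset.\tag{2}$$

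Color the constraints independently and uniformly with $3dr$ colors. A *block* is a nonempty union of at most $d$ color classes, so there are $O(r^d)$ blocks. Let $B^*$ be the basis of the constraints satisfied by $p^*$. With probability at least $1-dv/(3dr)\ge2/3$, no element of $B^*$ shares a color with a constraint violated by $p^*$. In that event, the classes that meet $B^*$ form a block $G$ with $\xi(G)=\xi^*$.

We search among the values $\xi(G)$ without computing them all. In each round, pick a uniformly random remaining block, and compute its value $t\le o_1$ and its basis $B$. Then perform two steps.

First, apply Corollary 2.7 inside $\pi_t$. With $O(kr^{d-2})$ expected operations (P2), this finds the smallest good point of $\pi_t$ or shows that there is none.

Second, compare the value of every block with $t$. For each nonempty union of at most $d-1$ classes, compute its lexicographic interval inside $\pi_t$. Each constraint belongs to $O(r^{d-2})$ such unions, so the total expected cost is $O(kr^{d-2})$. Now regard the intersection of each class with $\pi_t$ as a single convex set. Lemma 2.4 in dimension $d-1$ determines which blocks have a common point in $\pi_t$. By (2), these are the blocks with $\xi(G)\le t$. By general position, those among them with $\xi(G)=t$ are exactly the ones that contain $B$.

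If the first step found a good point, record it and discard all blocks with $\xi(G)\ge t$. Otherwise discard all blocks with $\xi(G)\le t$. A round discards at least a quarter of the remaining blocks with probability at least $1/2$, so the expected number of rounds is $O(\log(r+1))$.

When no block remains, return the last point recorded, or $o$ if there is none. If some block has value $\xi^*$, then by (2) the last recorded point is the smallest good point of $\pi_{\xi^*}$, which is $p^*$. ∎

## 3. A LOWER BOUND FOR CONVEX $n$-GONS

In this section each constraint is a convex polygon with at most $n$ vertices, listed in boundary order in an array. An algorithm may read any vertex and compute freely with its coordinates. We count only the vertices read.

**THEOREM 3.1.** *Let $n\ge6$, $k\ge2r$, and $N=\min\{r,n\}$. Any randomized algorithm that decides, with error probability at most $1/3$, whether all but $v$ of $k$ such polygons have a common point reads*
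$$\Omega\big(kN(1+\log(n/N))\big)$$
*vertices in expectation on some input. This holds even for integer coordinates with $O(\log(n+k))$ bits.*

*Proof.* We encode the game of Lemma 2.1 with $M=k-r$ rows, $N$ columns, and $L=\lfloor\log_2(n/N)\rfloor$. Put $w=2^L$, and identify the strings with the integers $0,\dots,w-1$, most significant bit first.

For $a=1,\dots,r$, let $p_a=(4a,16a^2)$. The triangle with vertices $p_a$, $p_a+(1,0)$, and $p_a-(0,1)$ is a constraint. These $r$ triangles are pairwise disjoint, and the $a$th meets the region $y\ge x^2$ only at $p_a$.

The other $M$ polygons are inscribed in the parabola $y=x^2$. Polygon $i$ has one vertex for each pair $(a,j)$ with $1\le a\le N$ and $0\le j<w$. Its abscissa is $4a+t_j$, where
$$t_j=\begin{cases}4^{-\lambda}\left(-1+\dfrac{j}{2w}\right)&\text{if }j<s_{ia},\\[2mm] 4^{-L}z_{ia}&\text{if }j=s_{ia},\\[1mm] 4^{-\lambda}\left(1+\dfrac{j}{2w}\right)&\text{if }j>s_{ia},\end{cases}$$
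and $\lambda$ is the length of the longest common prefix of $j$ and $s_{ia}$.

We check that the abscissas increase with $(a,j)$. For $j<s_{ia}$, the length $\lambda$ is nondecreasing in $j$, and $t_j\in[-4^{-\lambda},-4^{-\lambda}/2)$. For $j>s_{ia}$, it is nonincreasing and less than $L$, and $t_j\in[4^{-\lambda},\frac32\,4^{-\lambda})$. On either side, $t_j$ increases with $j$ while $\lambda$ is constant. Hence $t_0<\dots<t_{w-1}$, and all these numbers lie in $[-1,3/2)$. The array thus lists a convex polygon with $Nw\le n$ vertices in boundary order.

Vertex $(a,j)$ of polygon $i$ is determined by one probe of cell $(i,a)$ with the string $j$. If $j\ne s_{ia}$, the reply gives $\lambda$, and bit $\lambda+1$ of $j$ tells whether $j<s_{ia}$. If $j=s_{ia}$, the reply gives $z_{ia}$.

A good point satisfies at least $M+1$ constraints, so it lies in one triangle and in all $M$ inscribed polygons. It must therefore be some $p_a$. A point of the parabola lies in an inscribed polygon only if it is a vertex. So $p_a$ lies in polygon $i$ exactly when $a\le N$ and $z_{ia}=0$. Hence a good point exists if and only if $z$ has a zero column, and Lemma 2.1 gives the bound.

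All coordinates are multiples of $2^{-6L}$ and have size $O(r^2)$, so scaling makes them integers of the stated length. ∎

Operation (P1) takes $O(\log n)$ time on convex $n$-gons [4, 7]; see also [2, Section 3]. Corollary 2.7 therefore reads $O(kr\log n)$ vertices in expectation and runs in $O(kr\log n+r^3)$ expected time.

**COROLLARY 3.2.** *Let $n\ge6$ and $k\ge2r$, and fix $\delta>0$. The randomized number of array accesses needed to decide whether all but $v$ of $k$ convex $n$-gons intersect is $\Theta(kr\log n)$ if $n\ge r^{1+\delta}$, and $\Theta(kn)$ if $n\le r$.*

## 4. CONCLUSIONS

For arbitrary convex constraints and $k\ge2(v+d)$, allowing $v$ violations multiplies the randomized number of primitive operations by $\Theta((v+1)^{d-1})$. In the plane, the same factor appears in the number of array accesses for polygons with sufficiently many vertices. These lower bounds do not apply to explicitly given constraints of constant size, such as halfspaces.

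Three gaps remain. Can the $O(r^{d+1})$ bookkeeping time in Theorem 2.6 be reduced to nearly $O(r^d)$? Is the logarithmic factor in Theorem 2.10 necessary? Can that theorem be made Las Vegas and freed of its general position assumption?
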